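# The Regret Exponent of Quasi-Static Pricing and Capacity Sizing in Queues with Abandonment

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu and Hong showed that the best static price and service rate of a $GI/GI/1$ queue can be learned with regret $O(\log^2T)$, and proposed an extension to impatient customers. We show that their assumptions (known demand, uniform stability, light tails, and a strongly convex smooth objective) do not permit this extension. In an explicit $GI/GI/1+GI$ model with batch arrivals, worst-case regret is $\Omega(\sqrt T)$. The bound holds for all *quasi-static* policies, which may jump freely between busy cycles but move little within them, as their algorithm does.

More generally, suppose that the interarrival or the service distribution function is $\alpha$-Hölder and that the patience distribution function is $\beta$-Hölder. Put $s=\alpha+\beta$. For $s<2$, the lower bound in the same model is $\Omega(T^{(2-s)/(4-s)})$. For every model satisfying the assumptions, an algorithm that knows $s$ and the constants in the assumptions attains this rate up to logarithmic factors, using censored data only. Its regret is polylogarithmic when any two of the three distributions have bounded densities.

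## 1 Introduction

### 1.1 Problem Statement and Methodology

A provider chooses $x=(\mu,p)$, a service rate and a fee, for a single-server queue. Demand has rate $\lambda(p)$, capacity costs $c(\mu)$ per unit time, and each customer in the system costs $h_0$ per unit time. A customer whose patience $Z$ runs out before service leaves, at a penalty $a(x)$. If $W_\infty$ is the stationary offered wait, the long-run cost rate is

$$f(x)=c(\mu)-p\lambda(p)+\lambda(p)\,\mathbb E\Big[h_0(W_\infty\wedge Z)+\frac{h_0}{\mu}\mathbf 1_{\{W_\infty\le Z\}}+a(x)\mathbf 1_{\{W_\infty>Z\}}\Big].\tag{1}$$

The interarrival, service and patience distributions are unknown.

With $Z\equiv\infty$, this is the problem of Chen, Liu and Hong (2020), henceforth CLH. Their algorithm, GOLiQ, reads $\nabla f$ from waiting times and busy-period ages. They suggest treating abandonment in two steps: prove ergodicity, then find a gradient estimator with small bias and variance. We show that the second step is impossible in general, and we determine the regret exponent that replaces their logarithm.

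### 1.2 Challenges and Contributions

Abandonment makes sample paths discontinuous in $x$, because a small change can reverse a near tie between a customer's offered wait and her patience. Frequent ties normally put a steep step in $f$, which the smoothness assumption of CLH excludes. A lower bound must therefore hide the ties. An upper bound faces another difficulty: the patience of a served customer is never seen.

Our contributions are as follows.

- **A lower bound (Theorem 1).** In an explicit batch-arrival model, we create profitable and unprofitable ties whose effects on $f$ cancel exactly. The objective stays smooth, but its slope is hard to estimate. For $s<2$, every quasi-static policy has worst-case regret $\Omega(T^{(2-s)/(4-s)})$, even with uncensored data.
- **An upper bound matching it up to logarithms (Theorem 2).** The algorithm recombines data from different customers. It needs $s$ and the constants in the assumptions, but no tail condition on patience.

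For quasi-static policies under Assumptions 1–3 below, the two theorems give the following rates up to logarithmic factors. The lower bounds refer to the model of Section 4.

| Distributions required to have bounded densities | Minimax regret |
|---|---|
| none | $T^{1/2}$ |
| at least one of the three | $T^{1/3}$ |
| at least two of the three | at most polylogarithmic |

### 1.3 Organization of the Paper

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 present the lower and upper bounds, and Section 6 concludes. The remaining proofs are in the Supplementary Material.

## 2 Related Literature

**Online learning in queues.** Without abandonment, Li et al. (2023) improved the bound of CLH to $O(\log T)$ by updating after every customer; see also Che et al. (2024). With unknown demand, Chen, Liu and Hong (2023) obtain $O(\sqrt T\log T)$. Chen, Hong and Liu (2026) prove nearly matching $\sqrt T$ bounds for birth–death queues with a finite price menu and unknown arrival rates. Their lower bound arises because each price must be tried. In ours, demand is known and every primitive may be revealed, so no exploration is needed. Our treatment of censoring parallels their observation that rarely visited states also matter little.

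**Pricing with impatient customers.** Lee and Ward (2019) study pricing and capacity sizing with abandonment in a large market with known primitives. Inoue et al. (2020) estimate impatience under unobserved balking, and Bodas et al. (2025) give a stochastic optimization algorithm for pricing with balking. We know of no earlier result relating the regret exponent to the regularity of the primitives.

**Stochastic optimization.** Regret $\sqrt T$ is the rate for smooth strongly convex problems with bandit feedback (Shamir 2013). Cube-root rates are typical of discontinuous criteria (Kim and Pollard 1990), and U-statistics can restore the root-$n$ rate (Sherman 1993). We use the following known tools:

- U-statistics and their decomposition (Hoeffding 1948), in the product form also studied by Kuntz et al. (2022);
- finite differences and smoothing (Kiefer and Wolfowitz 1952; Flaxman et al. 2005);
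- updates at regeneration epochs (Fu 1990);
- the two-point method (Tsybakov 2009).

## 3 Problem Setting

### 3.1 Model and Assumptions

Let $(U_n)$, $(V_n)$ and $(Z_n)$ be independent i.i.d. sequences, with $U,V\ge0$, $\mathbb EU=\mathbb EV=1$ and $Z\in[0,\infty]$. Under a fixed $x$, with $\lambda=\lambda(p)$, the FIFO offered waits satisfy

$$W_n=Y_n^+,\qquad Y_{n+1}=W_n+\frac{V_n}{\mu}\mathbf 1_{\{Y_n\le Z_n\}}-\frac{U_n}{\lambda},\qquad Y_0=0.\tag{2}$$

Customer $n$ is served if and only if $Y_n\le Z_n$. The *known data* are $\lambda,c,a,h_0$ and the box $\mathcal B=[\underline\mu,\bar\mu]\times[\underline p,\bar p]$, which has nonempty interior. An *instance* is a triple of laws for $(U,V,Z)$. Our assumptions parallel those of CLH.

**Assumption 1 (Known data and uniform stability).** The functions $\lambda>0$ and $c$ are $C^1$, $\lambda$ is nonincreasing, $c$ is nondecreasing, $a$ is Lipschitz, and $\lambda(\underline p)<\underline\mu$.

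**Assumption 2 (Light tails).** $\mathbb Ee^{\eta U}\le K$ and $\mathbb Ee^{\eta V}\le K$.

**Assumption 3 (Convexity and smoothness).** The function $f$ is $C^1$ with minimizer $x^*$, and on $\mathcal B$,
$$(x-x^*)^\top\nabla f(x)\ge K_0\|x-x^*\|^2,\qquad \|\nabla f(x)\|\le K_1\|x-x^*\|.$$

For $\alpha\in[0,1]$, a law is *$\alpha$-regular* if it gives mass at most $K|I|^\alpha$ to every bounded interval $I$ of positive length. Every law is $0$-regular, and $1$-regularity means a density bounded by $K$ on $[0,\infty)$.

Fix the known data and the positive constants $\eta,K,K_0,K_1$. Among the instances satisfying the assumptions, we consider two classes:

- $\mathcal I(\alpha,\beta)$, in which $U$ or $V$ is $\alpha$-regular and $Z$ is $\beta$-regular. Here $s=\alpha+\beta$.
- $\mathcal I^\circ$, in which $U$ and $V$ are both $1$-regular and $Z$ is arbitrary. Here $s=2$.

Write $r(s)=(2-s)/(4-s)$. Constants $C$ may change from line to line and depend only on the class.

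### 3.2 Policies and Regret

A *busy cycle* runs from one arrival with zero offered wait to the next. Let $t(x)$ be its mean duration under $x$.

**Lemma 1 (Uniform ergodicity).** *Under Assumptions 1 and 2, the mean number of customers in a cycle is at most $C$, however the decisions in $\mathcal B$ vary. For fixed $x$, we have $1/C\le t(x)\le C$ and $\mathbb P(W_\infty>w)\le e^{-w/C}$, and the law of $W_n$ is within $e^{-n/C}$ of that of $W_\infty$ in total variation.*

A policy is a nonanticipating, possibly randomized rule that observes arrivals, services and abandonments. Service and interarrival times use the decision in force when they begin. Fees and penalties use the decision in force when they are paid. As in CLH, regret is measured against the best static cost rate:

$$R(T)=\sum_{k=1}^T\mathbb E\big[\text{cost of cycle }k-f(x^*)\cdot\text{duration of cycle }k\big].$$

By Lemma 1, $T$ has the same order as the expected number of customers.

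Let $x_k$ be the decision with which cycle $k$ opens, chosen from the data of earlier cycles. Let $\Delta_k$ be the largest distance between $x_k$ and a decision used during that cycle. Define
$$M(T)=\sup\sum_{k\le T}\mathbb E\Delta_k,$$
with the supremum taken over the class. A policy is **quasi-static** if $M(T)\le T^{o(1)}$.

If all $\Delta_k=0$, the renewal-reward theorem shows that $R(T)$ equals the regret of suboptimality,

$$R_2(T)=\sum_{k\le T}\mathbb E\big[(f(x_k)-f(x^*))\,t(x_k)\big]\asymp\sum_{k\le T}\mathbb E\|x_k-x^*\|^2.\tag{3}$$

The last comparison follows from Assumption 3 and Lemma 1.

**Remark 1 (On the policy class).** Some restriction is needed, since state-dependent control can beat a static benchmark at a linear rate. Quasi-static policies include every method that, like GOLiQ, updates at most once per customer with a $j$th step of root mean square at most $C/j$. Indeed, Lemma 1, Markov's inequality and Cauchy–Schwarz give
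$$M(T)\le C\sum_j j^{-1}\min(1,CT/j)^{1/2}=O(\log T).$$

## 4 Regret Analysis: The Lower Bound

**Theorem 1 (Polynomial regret is unavoidable).** *There are known data and constants $\eta,K,K_0,K_1$ such that the following statements hold whenever $s=\alpha+\beta<2$. They remain true if all $(U_n,V_n,Z_n)$ of a cycle are revealed when it ends.*

*(i) For large $T$, every estimator $\hat x$ based on the first $T$ cycles satisfies*
$$\sup_{\mathcal I(\alpha,\beta)}\mathbb E\|\hat x-x^*\|^2\ge C^{-1}T^{-2/(4-s)}.$$

*(ii) Every quasi-static policy satisfies, for all large $T$,*
$$\sup_{\mathcal I(\alpha,\beta)}R(T)\ge C^{-1}T^{r(s)}.$$

*(iii) Let $\alpha=0$. For every quasi-static policy and every positive sequence $\epsilon_T\to0$, some single instance in $\mathcal I(0,\beta)$ has $\limsup_T R(T)/(\epsilon_TT^{r(s)})=\infty$.*

**Remark 2 (No good gradient estimator exists).** Suppose that an estimator used $O(\log j)$ services at update $j$ and met the bias and variance bounds of Theorem 3(i) of CLH uniformly over the class. Their Theorem 2 would give mean squared error $O(1/j)$ after $O(j\log j)$ busy cycles. This contradicts (i).

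### 4.1 Roadmap of the Proof of Theorem 1

**A solvable family.** Take $h_0=1$, $a(x)=\frac1{12}+\frac1\mu$, $\mu\in[0.98,1.02]$ and $\lambda\in[0.4,0.6]$. With this penalty, time in service enters (1) only through the known term $h_0\lambda/\mu$, as it does in CLH. A *batch instance* is one in which:

- $U$ equals $0$ or $2$ with equal probabilities;
- $V$ has mean one and is supported in $0.8\cdot[0.98,1.02]\cup1.2\cdot[0.98,1.02]$;
- $Z$ has a density on $[0,3/2]$.

Put
$$S(w)=\mathbb P(Z\ge w),\qquad y(w)=\frac1{12}-\int_w^\infty S,\qquad g=\frac{y}{1+S}.$$

In the *reference instance*, $Z$ is uniform on $[0,3/2]$ and $V=\kappa X$. Here $\kappa$ is uniform on $\{0.8,1.2\}$, and $X$ is independent of $\kappa$ and uniform on $[0.98,1.02]$. We write $S_0,y_0,g_0$ for its three functions.

**Lemma 2 (The objective).** *Every batch instance has*
$$f(\mu,p)=c(\mu)+\lambda(p)(\ell(\mu)-p),\qquad \ell(\mu)=\frac1\mu+\frac12\mathbb EZ+\frac12\mathbb Eg(V/\mu).\tag{4}$$
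*One can choose $\lambda$, $c$ and the price interval so that Assumption 1 holds and the reference objective has an interior minimizer with $\mu=1$ and Hessian at least $0.6$ times the identity.*

We fix these known data from now on.

**Cancelling the ties.** The function $y_0(w)=\frac1{12}-\frac13(\frac32-w)^2$ is negative near $0.8$ and positive near $1.2$. A concentration of patience near $0.8$ therefore makes $g$ step down, while one near $1.2$ makes it step up. The next lemma lets us match the two steps exactly.

**Lemma 3 (Prescribing $g$).** *There is $\varepsilon_0>0$ with the following property. On $[0.9,1.1]$, let $u$ be absolutely continuous and nondecreasing with $u(0.9)=0$, and let $d$ be $C^1$. Suppose that $u'$ and $d$ vanish outside $[0.95,1.05]$ and that $u(1.1)+\|d'\|_\infty\le\varepsilon_0$. Then some patience density $\pi$ on $[0,3/2]$, with mean $3/4$, satisfies*
$$g(0.8v)=g_0(0.8v)-u(v)+d(v),\qquad g(1.2v)=g_0(1.2v)+u(v)\tag{5}$$
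*for $v\in[0.95,1.05]$. Moreover $\pi\asymp1+u'$, and two such choices satisfy*
$$|\pi-\tilde\pi|\le C\big[(\|u-\tilde u\|_\infty+\|d-\tilde d\|_\infty)(1+u')+|u'-\tilde u'|+|d'-\tilde d'|\big].\tag{6}$$
*In these bounds, the derivatives are evaluated at $v$ when $\pi$ is evaluated at $0.8v$ or $1.2v$, and are zero elsewhere.*

If $V=\kappa X$ with $X$ independent of $\kappa$, then $u$ disappears from (4), however steep it is. We use this freedom to align many narrow peaks of the service and patience densities.

**Lemma 4 (A hard pair).** *For suitable fixed $\eta,K,K_0,K_1$, every $s<2$ and all small $\delta$, the class $\mathcal I(\alpha,\beta)$ contains two batch instances such that:*

*(a) their minimizers are at distance at least $\delta/C$;*

*(b) the $\chi^2$ divergence between their laws of $(V,Z)$ is at most $C\delta^{4-s}$;*

*(c) in each, $V$ or $Z$ has a density bounded by $C\delta^{(\alpha\vee\beta)-1}$.*

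**Lemma 5 (Regret of nonstationarity).** *In a batch instance of the class in which $V$ or $Z$ has a density bounded by $\Lambda\ge1$, every policy satisfies*
$$|R(T)-R_2(T)|\le C\Lambda\,(1+M(T)\log^2T).$$

**Finishing the proof of (i) and (ii).** Take $\delta=T^{-1/(4-s)}$ in Lemma 4. Let $x^0,x^1$ be the two minimizers, and let $P_0,P_1$ be the laws of all primitives in $T$ cycles. The cycles are the batches, which depend only on the $U_n$ and contain $2T$ customers on average. Hence $\mathrm{KL}(P_1\|P_0)\le 2T\chi^2\le C$.

The inequality $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6) gives
$$\mathbb E_0\|\hat x-x^0\|^2+\mathbb E_1\|\hat x-x^1\|^2\ge\tfrac14e^{-C}\|x^0-x^1\|^2.$$
This proves (i).

Apply the same inequality to each $x_k$ and use (3). One of the two instances then has $R_2(T)\ge T\delta^2/C=T^{r(s)}/C$. By Lemma 5,
$$|R(T)-R_2(T)|\le T^{r(s)}\,\delta^{1-(\alpha\wedge\beta)}\,T^{o(1)}=o(T^{r(s)}),$$
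because $\alpha\wedge\beta<1$. This proves (ii). Part (iii) is proved in Section 7.6. $\square$

## 5 A Matching Algorithm for the $GI/GI/1+GI$ Queue

We return to arbitrary known data and censored observations.

### 5.1 A Difference Estimator

Fix $x,x'\in\mathcal B$ with $\|x-x'\|\le\delta\le1$, and a large integer $n$. Let $L=\lceil C_L\log n\rceil$, where $C_L$ is a sufficiently large constant. We write $A\lesssim B$ for $A\le C(\log n)^CB$.

A *block* consists of $L+1$ busy cycles run under a single decision, $x$ or $x'$, chosen by a fair coin. Its customers $0,\dots,L$ follow (2). At the end of the block, all their offered waits can be reconstructed, including those of customers who abandoned.

**Step 1: Cut patience into pieces.** Run $n$ blocks and let $\bar m=\lfloor\log_2(n/L)\rfloor$. For $1\le j\le L$ and $1\le m\le\bar m$, let $z_{j,m}$ be the $\lceil n2^{-m}\rceil$th largest observed value of $W_j$. Set $z_{j,0}=0$ and $z_{j,\bar m+1}=\infty$.

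For $0\le m\le\bar m$, let $\zeta_{j,m}$ have the law of $Z$ given $Z\ge z_{j,m}$, with values at least $z_{j,m+1}$ recorded as $\infty$. If the conditioning event is null, put $\zeta_{j,m}=\infty$. When the pieces are independent, $Z_j=\min_m\zeta_{j,m}$ has the law of $Z$.

A run of (2) is thus a function of independent *coordinates* $\omega_e$. We order them as $V_0,U_0$, followed by $\zeta_{j,0},\dots,\zeta_{j,\bar m},V_j,U_j$ for $j=1,\dots,L$.

Define $Q_e^x$, the event that the run under $x$ *reads* $e$, as follows. Every $U$ and $V$ coordinate is read. For a piece $e=(j,m)$,
$$Q_e^x=\{W_j>z_{j,m},\ \zeta_{j,0}=\dots=\zeta_{j,m-1}=\infty\}.$$
This event depends only on coordinates before $e$. Outside it, the run does not depend on $\omega_e$.

**Step 2: Collect a pool for each coordinate.** Use $n$ fresh blocks per coordinate.

- For $U_j$ or $V_j$, record $U_0$ or $V_0$ from each block.
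- For $(j,m)$ with $m<\bar m$, keep the blocks with $W_j\ge z_{j,m+1}$ and $Z_j\ge z_{j,m}$. Each reveals an exact sample of $\zeta_{j,m}$, because $W_j$ and $Z_j$ are independent.
- Leave the pools for $(j,\bar m)$ empty.

Let $n_e$ be the size of pool $e$.

**Step 3: Recombine.** For a run under $x$, define
$$\Phi_x=c(\mu)-p\lambda+\lambda\Big[h_0\min(W_L,Z_L,L)+\frac{h_0}\mu\mathbf 1_{\{W_L\le Z_L\}}+a(x)\mathbf 1_{\{W_L>Z_L\}}\Big].$$
Let $\Phi_x^\circ$ equal $0$ if the run reads a coordinate whose pool is empty, and $\Phi_x$ otherwise. The estimator $\widehat D$ is the average of $\Phi^\circ_{x'}-\Phi^\circ_x$ over all ways of selecting one entry from each nonempty pool.

Its accuracy depends on near ties. Fix a constant $C_1$, put $\bar\delta=C_1L^2\delta$, and define
$$N_i^x=\{|Y_i-Z_i|\le\bar\delta,\ U_{i-1}\le L\},\qquad1\le i\le L.$$

**Lemma 6 (Near ties).** *On $\mathcal I(\alpha,\beta)$ and on $\mathcal I^\circ$, for all $e$, all $i$ and all cut points,*
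$$\mathbb E\big[\mathbb P(Q_e^x\cap N_i^x\mid\omega_e)^2\big]\lesssim\delta^s\,\mathbb P(Q_e^x).$$

The factor $\mathbb P(Q^x_e)$ compensates for the small pools of rarely observed pieces.

**Lemma 7 (Accuracy).** *On the same classes, $\widehat D$ uses a deterministic number $\lesssim n$ of cycles and satisfies*
$$\mathbb E\big(\widehat D-f(x')+f(x)\big)^2\lesssim\delta^s/n+n^{-2}.$$

Averaging over $n^2$ random selections in Step 3 adds variance $\lesssim n^{-2}$, so polynomial computation suffices.

### 5.2 The Algorithm

Choose a small $\delta_1$, and set
$$\theta=\frac{K_0^2}{32K_1^2},\qquad\delta_k^2=\delta_1^2(1-\theta/2)^{k-1},\qquad n_k=\lceil\delta_k^{-(4-s)}\rceil.$$

**Algorithm 1.** Start from any $\bar x_1\in\mathcal B$. In stage $k=1,2,\dots$:

1. Choose an axis-parallel square in $\mathcal B$ with side $\delta_k$ that contains $\bar x_k$.
2. For each axis, draw uniformly a segment that crosses the square in that direction. Compute $\widehat D/\delta_k$ for its endpoints, with $n=n_k$. Call the resulting vector $H_k$.
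3. Set $\bar x_{k+1}=\Pi_{\mathcal B}\big(\bar x_k-\frac{K_0}{16K_1^2}H_k\big)$, where $\Pi_{\mathcal B}$ is the projection onto $\mathcal B$.

The decision never changes within a busy cycle, so the algorithm is quasi-static.

**Theorem 2 (Regret bound for Algorithm 1).** *For any known data satisfying Assumption 1, Algorithm 1, tuned to the class, has*
$$R(T)\le C\,T^{r(s)}(\log T)^C,\qquad T\ge2,$$
*uniformly on $\mathcal I(\alpha,\beta)$. The same bound holds on $\mathcal I^\circ$ with $s=2$.*

## 6 Conclusion

Logarithmic regret in the $GI/GI/1$ queue relies on the continuity of its sample paths. With abandonment, fast mixing and a smooth strongly convex objective no longer suffice, and the regularity of the primitives determines the worst-case exponent for quasi-static policies.

We have not optimized the logarithmic factors, and we prove no lower bound for $s=2$. Our hard instances use batch arrivals and ties of both signs. It remains open whether smaller exponents are possible when serving a waiting customer is always profitable, and whether one can adapt to an unknown $s$.

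---

# SUPPLEMENTARY MATERIAL

## 7 Proofs

### 7.1 Proof of Lemma 1

Let $\Sigma_n$ be the random walk with increments $V/\underline\mu-U/\lambda(\underline p)$. Its drift is negative. Assumption 2 and Taylor's formula give a uniform $\vartheta>0$ with $\mathbb Ee^{\vartheta\Sigma_n}\le e^{-n/C}$.

The associated Lindley chain $\widehat W$ dominates the offered waits under any decisions. A cycle therefore has more than $n$ customers with probability at most $\mathbb P(\Sigma_n>0)\le e^{-n/C}$. Wald's identity gives the bounds on $t(x)$, and the maximal inequality gives $\mathbb P(\widehat W_\infty>w)\le e^{-\vartheta w}$.

Run an empty and a stationary copy of (2) below a stationary $\widehat W$, with common inputs. They agree once $\widehat W$ hits zero. The probability that this has not happened by step $n$ is at most $\mathbb P(\widehat W_0+\Sigma_n>0)\le\mathbb Ee^{\vartheta\Sigma_n}$. $\square$

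### 7.2 Proof of Lemma 2

Service times lie in $(0.76,1.25)$ and $Z\le1.5$, so at most two customers per batch are served. The gap between batches is $2/\lambda>2.5$. Each batch is therefore one busy cycle. Its size $B$ satisfies $\mathbb P(B>k)=2^{-k}$, so $\mathbb EB=2$.

Every customer costs $1/\mu$ on average, either in service or through the penalty. Set this part aside and condition on the first service time $w$. If all later customers abandoned, their expected cost would be $\frac1{12}+\mathbb EZ$. In fact the first of them with $Z\ge w$ is served, which saves on average
$$\sum_{k\ge1}2^{-k}(1-S(w))^{k-1}\,\mathbb E\big[\tfrac1{12}+Z-w;\ Z\ge w\big]=\frac{S(w)/12+\int_w^\infty S}{1+S(w)}.$$
The remaining cost is $\mathbb EZ+g(w)$. Dividing by $\mathbb EB$ proves (4).

On $0.8\cdot[0.9,1.1]$ and $1.2\cdot[0.9,1.1]$ we have $0<|y_0|\le1/8$, and
$$g_0'=\frac{S_0}{1+S_0}+\frac{2y_0}{3(1+S_0)^2},\qquad g_0''=-\frac{2(1-S_0)}{3(1+S_0)^2}+\frac{8y_0}{9(1+S_0)^3}.$$
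Hence $|g_0'|\le0.6$ and $|g_0''|\le0.8$ there. The reference function $\ell_{\rm ref}$ therefore satisfies $-\mu^2\ell_{\rm ref}'\in[0.7,1.3]$ and $\ell_{\rm ref}''>0$. Choose
$$\lambda(p)=\ell_{\rm ref}(1)+1-p,\qquad c(\mu)=-\tfrac12\ell_{\rm ref}'(1)\,\mu+(\mu-1)^2,$$
with the price interval on which $\lambda\in[0.4,0.6]$. Assumption 1 holds, and the gradient vanishes at $\mu=1$, $\lambda=1/2$. The Hessian has diagonal entries at least $2$ and off-diagonal entries of size $|\ell'_{\rm ref}|\le1.4$. $\square$

### 7.3 Proof of Lemma 3

Use (5) to define a function $\hat g$ on each outer window $\kappa\cdot[0.9,1.1]$. For small $\varepsilon_0$, it is bounded away from zero. On each window, solve the linear equation
$$\hat y'=\hat y/\hat g-1,$$
with $\hat y=y_0$ at the left endpoint. The function $y_0$ solves the same equation with $g_0$ in place of $\hat g$. By Gronwall's inequality, $\hat y$ and $\hat y'$ are Lipschitz functions of $\hat g$ in the supremum norm. In particular, $\hat y-y_0=O(\varepsilon_0)$ in $C^1$.

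The sign of $u$ in (5) is the sign of $\hat y$. Thus, almost everywhere,
$$-\hat y''=-\frac{\hat y'}{\hat g}+\frac{\hat y\,\hat g'}{\hat g^2}=\frac23+O(\varepsilon_0)+\frac{|\hat y|}{\kappa\hat g^2}\,u'.\tag{7}$$

Fix a smooth cutoff $\chi$ that equals $1$ on the inner windows $\kappa\cdot[0.95,1.05]$ and is supported inside the outer ones. Put $y=y_0+\chi(\hat y-y_0)$ on $[0,3/2]$. Outside the inner windows, (7) shows that $y-y_0=O(\varepsilon_0)$ in $C^2$. Hence $\pi=-y''\asymp1+u'$ everywhere.

Near both endpoints $y=y_0$. So $\pi$ is a probability density with survival function $y'$, its mean is $y(3/2)-y(0)=3/4$, and $y(w)=\frac1{12}-\int_w^{3/2}y'$. On the inner windows $y/(1+y')=\hat g$, which is (5). Finally, (6) follows by subtracting the first expressions in (7) for the two choices and using the Lipschitz dependence. $\square$

### 7.4 Proof of Lemma 4

Fix a small $\varepsilon>0$. Let $\gamma=\alpha\wedge\beta<1$ and $J=\lceil\delta^{-\gamma}\rceil$. Define
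$$t_i=0.99+0.02\,\frac{i-1/2}{J},\qquad A_k=\bigcup_{i=1}^J[t_i-k\delta,\ t_i+k\delta]\quad(k=1,2).$$
For small $\delta$, the intervals in $A_2$ are disjoint.

Take a smooth odd $\varphi$, supported in $[-2,2]$, with $\varphi'=1$ on $[-1,1]$. Put
$$b(t)=\varepsilon\delta^2\sum_i\varphi\big((t-t_i)/\delta\big).$$
Then $\int b=0$, $b'=\varepsilon\delta$ on $A_1$, and $b^{(k)}=O(\varepsilon\delta^{2-k})$ for $k\le2$. Let $(A_V,A_Z)$ be $(A_1,A_2)$ if $\alpha\le\beta$, and $(A_2,A_1)$ otherwise.

**Instance 0.** Let $V=\kappa X$, where the density of $X$ on $[0.98,1.02]$ is a constant plus $\varepsilon\delta^{\alpha-1}\mathbf 1_{A_V}$. The second term has mass at most $8\varepsilon$, and $\mathbb EX=1$ by symmetry. With uniform patience, the objective $f^0$ is within $O(\varepsilon)$ of the reference objective in $C^2$. Its minimizer $x^0$ has $\mu^0=1+O(\varepsilon)$.

Now take the patience law from Lemma 3 with
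$$u'(v)=\varepsilon\delta^{\beta-1}\mathbf 1_{A_Z}(\mu^0v),\qquad d=0.$$
This is allowed because $u(1.1)\le9\varepsilon$. By (4) and (5), the objective is still $f^0$.

**Instance 1 when $\alpha\le\beta$.** Change $d$ to $d(v)=b(\mu^0v)$. Then
$$\ell^1(\mu)-\ell^0(\mu)=\tfrac14\mathbb E\,b(\mu^0X/\mu),$$
which is $O(\varepsilon)$ in $C^2$. Its derivative at $\mu^0$ is $-\mathbb E[Xb'(X)]/(4\mu^0)$. The constant part of the density contributes nothing to this expectation, since $\int tb'(t)\,dt=0$. The part on $A_1$ contributes at least $\varepsilon^2\delta$, since $J\delta^\alpha\ge1$.

By (6) and $\pi\asymp1+u'$,
$$\chi^2\le C\delta^4+C\delta^2|A_2|\,\delta^{1-\beta}\le C\delta^{4-s}.$$

**Instance 1 when $\alpha>\beta$.** Keep the patience law, and add $b'$ to the conditional density of $X$ given $\kappa=0.8$. Positivity, total mass and the mean are preserved. With $G(v)=g_0(0.8v)-u(v)$, integration by parts gives
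$$\ell^1(\mu)-\ell^0(\mu)=-\tfrac14\int b(\mu v)\,G'(v)\,dv.$$
This is $O(\varepsilon)$ in $C^2$, because $\int|G'|$ is bounded. In its derivative at $\mu^0$, the term containing $u'$ is at least $\varepsilon^2\delta/4$, since $J\delta^\beta\ge1$. The term containing $g_0'$ is $O(\delta^2)$ after another integration by parts. Also,
$$\chi^2\le C\delta^2|A_2|\,\delta^{1-\alpha}\le C\delta^{4-s}.$$

**Membership and separation.** In both cases, $f^0$ and $f^1$ are within $O(\varepsilon)$ of the reference objective in $C^2$. For small fixed $\varepsilon$, they have interior minimizers and satisfy Assumption 3 with $K_0=1/2$ and a fixed $K_1$. Thus
$$\|x^1-x^0\|\ge\|\nabla f^1(x^0)\|/K_1\ge\delta/C.$$
Assumption 2 holds because $U$ and $V$ are bounded.

An interval of length $l\le1$ meets at most $C(1+l\delta^{-\gamma})$ peaks. Its probability under the patience law is therefore at most
$$Cl+C\delta^{\beta-1}\min(l,\delta)(1+l\delta^{-\gamma})\le Cl^\beta.$$
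The same calculation shows that $V$ is $\alpha$-regular. The constants here are absolute, so a fixed $K$ works. Property (c) follows from the construction. $\square$

### 7.5 Proof of Lemma 5

Compare cycle $k$ with a cycle that has the same primitives and keeps the decision $x_k$ throughout. The latter has conditional expected regret $(f(x_k)-f(x^*))t(x_k)$.

If the same customers are served in both, all event times, fees and cost rates differ by at most $C\Delta_k$. The two regrets then differ by at most $CB\Delta_k$. Otherwise they differ by at most $CB$.

The second case requires some patience in the batch to lie between $V_0/\mu_k$ and $V_0/\mu'$, where $\mu'$ is the rate actually used for the first service. That rate is chosen before any service or patience time of the batch has elapsed. Given the past, $B$ and $\mu'$, the second case therefore has probability at most $CB\Lambda|\mu'-\mu_k|$.

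The expected difference is thus at most $C\Lambda\,\mathbb E[B^2\Delta_k]$. Since $B$ is geometric and $\Delta_k$ is bounded,
$$\mathbb E[B^2\Delta_k]\le C\log^2T\;\mathbb E\Delta_k+C/T.$$
Sum over $k$. $\square$

### 7.6 Proof of Theorem 1(iii)

Let $V=\kappa X$, where $X$ equals $1$ with probability $\varepsilon$ and is otherwise uniform on $[0.98,1.02]$. We build $(u,d)$ in stages, starting from $(0,0)$, with amplitudes $\varepsilon_k>0$ satisfying $\sum_k\varepsilon_k\le\varepsilon$.

At stage $k$, let $\mu^\circ$ be the optimal rate of the current instance. Choose $\varepsilon_k$, then a large $T_k$, and set $\delta=T_k^{-1/(4-\beta)}$. Add
$$\varepsilon_k\delta^{\beta-1}\mathbf 1_{\{|\mu^\circ v-1|\le2\delta\}}$$
to $u'(v)$, which does not change $f$. Then add either $0$ or $\varepsilon_k\delta^2\varphi((\mu^\circ v-1)/\delta)$ to $d(v)$.

The computation in Section 7.4, with $J=1$, shows that the two alternatives have minimizers at distance at least $\varepsilon_k\delta/C$, and that $\chi^2\le C\delta^{4-\beta}$. Their patience densities are bounded by $C\delta^{\beta-1}$ plus a constant determined by earlier stages. By the proof of (ii), for large $T_k$ one alternative has
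$$R(T_k)\ge\varepsilon_k^2T_k^{r(s)}/C\ge k\,\epsilon_{T_k}T_k^{r(s)}+1.$$
Keep that alternative.

The sums defining $u'$ and $d$ converge in $L^1$ and $C^2$ respectively. We have $\|d\|_{C^2}=O(\varepsilon)$, and $\int_Iu'\le C\varepsilon|I|^\beta$ for every interval $I$. All intermediate instances and their limit therefore belong to $\mathcal I(0,\beta)$.

By (4) and (6), the stages after $k$ change $\min f$, and the patience law in total variation, by at most $C\sum_{j>k}\varepsilon_j$. The regret of a batch is at most $CB$ in absolute value, so coupling shows that $R(T_k)$ changes by at most $CT_k^2\sum_{j>k}\varepsilon_j$. Choose the later amplitudes to make this at most $1$. The limiting instance has $R(T_k)\ge k\,\epsilon_{T_k}T_k^{r(s)}$ for every $k$. $\square$

### 7.7 Proof of Lemma 6

We drop the superscript $x$. Write $Y_i=A_i-U_{i-1}/\lambda$, where $A_i$ is independent of $U_{i-1}$. If $U$ is $\alpha$-regular, then
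$$\mathbb P(Y_i\in I)\lesssim|I|^\alpha\tag{8}$$
for every interval $I$, even given all coordinates other than $U_{i-1}$.

Suppose instead that $V$ is $\alpha$-regular, and let $l$ be the last served customer before $i$. The intervening customers abandoned, so their offered waits were positive. Therefore
$$Y_i=W_l+V_l/\mu-\sum_{k=l}^{i-1}U_k/\lambda.$$
A union bound over $l$ gives (8) for both $Y_i$ and $A_i$, even given all the $U$'s and $Z$'s.

**The class $\mathcal I(\alpha,\beta)$.**

*Case 1: $e$ is a $U$ or $V$ coordinate, or $e=(j,m)$ with $j<i$.* Integrating out $Z_i$ gives $\mathbb P(Q_e\cap N_i\mid\omega_e)\lesssim\delta^\beta\mathbb P(Q_e)$. By (8), the mean of this conditional probability is $\lesssim\delta^\alpha$. Multiply the two bounds.

*Case 2: $e=(i,m)$.* By (8), the conditional probability is $\lesssim\delta^\alpha\mathbb P(Z\ge z_{i,m})$. Integrating out $Z_i$ shows that its mean is $\lesssim\delta^\beta\mathbb P(W_i>z_{i,m})$. Multiply again.

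*Case 3: $e=(j,m)$ with $j>i$.* The event does not involve $\omega_e$. Let $\xi$ denote all coordinates other than the pieces of $Z=Z_i$, and write $Y=Y_i(\xi)$. On $\{Y\le Z\}$, the event $Q_e$ has the form $\{\xi\in H\}$.

Take an independent copy $(\xi',Z')$. By symmetry we may require $Z\le Z'$, at the cost of a factor $2$. Hence
$$\begin{aligned}\mathbb P(Q_e,N_i,Y\le Z)^2&\le2\,\mathbb P\big(\xi\in H,\ Y\le Z',\ |Z-Y|\le\bar\delta,\ |Y'-Z'|\le\bar\delta\big)\\&\lesssim\delta^\beta\delta^\alpha\,\mathbb P(\xi\in H,\ Y\le Z')\le\delta^s\,\mathbb P(Q_e).\end{aligned}$$
The second line integrates out $Z$ and $\xi'$. The part $\{Y>Z\}$ is treated in the same way, requiring $Z\ge Z'$.

**The class $\mathcal I^\circ$.** We use the same three cases.

*Case 1.* For a $U$ or $V$ coordinate, (8) applied with the other sequence gives $\mathbb P(N_i\mid\omega_e)\lesssim\delta$. For $j<i$, integrating out $U_{i-1}$ gives $\mathbb P(Q_e\cap N_i\mid\omega_e)\lesssim\delta\,\mathbb P(Q_e)$.

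In Cases 2 and 3, Jensen's inequality lets us condition on all the pieces of $Z_i$. Fix $Z_i=z<\infty$, and let $(A,U)$ and $(A',U')$ be independent copies of $(A_i,U_{i-1})$.

*Case 2.* Suppose that both copies satisfy $Y_i>z_{i,m}$ and $N_i$. By symmetry, require $U'\le U$. Then $A-U'/\lambda>z_{i,m}$. Given $(A,U')$, the two near ties confine $U$ and $A'$ to intervals of length $C\bar\delta$. Thus
$$\mathbb P(Y_i>z_{i,m},N_i)^2\lesssim\delta^2\,\mathbb P(Y_i>z_{i,m}),$$
as required.

*Case 3.* Let $H$ be either $(-\infty,z]$ or $(z,\infty)$. Let $\psi(v)$ be the probability of $Q_e$ when $Y_i=v$ and customer $i$ is forced to be served (first choice of $H$) or to abandon (second choice).

Two such runs, started from $v$ and $v'$, stay within $|v-v'|$ until a threshold comparison differs. Since $U$ has a bounded density, each comparison is the first to differ with probability at most $C|v-v'|$. Hence $\psi$ is Lipschitz, with a constant $1\le\Lambda\lesssim1$. Put
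$$P=\mathbb E[\psi(Y_i);\,Y_i\in H,\,N_i],\qquad q=\mathbb E[\psi(Y_i);\,Y_i\in H],\qquad\sigma=\frac{\psi(z)}{4\Lambda}.$$
It suffices to prove $P^2\lesssim\delta^2q$.

If $\sigma\le\bar\delta$, then $\psi(Y_i)\lesssim\delta$ on $N_i$. So $P\lesssim\delta^2$, and $P\le q$ finishes the argument.

If $\sigma>\bar\delta$, note that $\psi$ lies in $[2\Lambda\sigma,6\Lambda\sigma]$ within distance $2\sigma$ of $z$. Divide $[0,L]$ into $\lesssim1/\sigma$ bins of length at most $\lambda\sigma$. By Cauchy–Schwarz,
$$\mathbb P(Y_i\in H,N_i)^2\lesssim\sigma^{-1}\,\mathbb P(\text{both copies lie in this event, and }U,U'\text{ share a bin}).$$
By symmetry, order $U$ and $U'$ so that replacing $U$ by $U'$ moves $Y_i$ further into $H$. Then $A-U'/\lambda$ lies in $H$, within $2\sigma$ of $z$. Integrating out $U$ and $A'$ as in Case 2 gives
$$\mathbb P(Y_i\in H,N_i)^2\lesssim\sigma^{-1}\delta^2\,\mathbb P(Y_i\in H,\ |Y_i-z|\le2\sigma)\lesssim\sigma^{-2}\delta^2q.$$
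Since $P\lesssim\sigma\,\mathbb P(Y_i\in H,N_i)$, the claim follows. $\square$

### 7.8 Proof of Lemma 7

There are $\lesssim1$ coordinates, so $\lesssim n$ cycles are used. Put $q_e=\mathbb P(Q_e^x)+\mathbb P(Q_e^{x'})$, with the cut points held fixed.

**Pool sizes.** Apply the quantile transform to the pilot sample, and Chernoff's bound to the resulting uniform order statistics. Except with probability $\lesssim e^{-L/C}$, a fresh block satisfies
$$\mathbb P(W_j>z_{j,m})\le4\cdot2^{-m},\qquad\mathbb P(W_j\ge z_{j,m})\ge2^{-m}/4$$
for all $j$ and all $m\le\bar m$. This argument allows atoms.

For $m<\bar m$, the pool size $n_e$ is then binomial with success probability at least $q_e/64$. For $m=\bar m$, we have $q_e\le16L/n$. A second use of Chernoff's bound shows that, for large $C_L$,
$$nq_e\le CL\max(n_e,1)\quad\text{for all }e,\tag{9}$$
except with probability $\lesssim n^{-2}$. Since $|\Phi_x|\lesssim1$, the exceptional event contributes $\lesssim n^{-2}$ to the mean squared error.

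Condition on cut points and pool sizes satisfying (9). The pool entries are then independent and have the laws of their coordinates.

**Bias.** Put $D=\Phi^\circ_{x'}-\Phi^\circ_x$, so that $\widehat D$ has mean $\mathbb ED$. Let $E$ be the event that one of the two runs reads a coordinate with an empty pool, or that some $U_i$ or $V_i$ exceeds $L$. By (9) and Assumption 2, $\mathbb P(E)\lesssim1/n$. Together with Lemma 1, this gives
$$|\mathbb ED-f(x')+f(x)|\lesssim1/n.$$

**Variance.** Let $D=\sum_SD_S$ be the Hoeffding decomposition over sets $S$ of coordinates. Components involving an empty pool vanish, and orthogonality gives
$$\operatorname{Var}\widehat D=\sum_{S\ne\emptyset}\frac{\|D_S\|_2^2}{\prod_{e\in S}n_e}.\tag{10}$$

*Sets with one element.* Outside $E$, the two values of $Y_i$ differ by at most $\bar\delta$, for a suitable $C_1$, as long as all earlier admissions agree. If the admissions always agree, then $|D|\lesssim\delta$. If they first disagree at $i$, then $Z_i$ lies between the two values of $Y_i$, so both $N_i^x$ and $N_i^{x'}$ occur. With $Q_e=Q_e^x\cup Q_e^{x'}$, it follows that
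$$\mathbf 1_{Q_e}|D|\lesssim\delta\mathbf 1_{Q_e}+\mathbf 1_{Q_e\cap E}+\sum_i\big(\mathbf 1_{Q_e^x\cap N_i^x}+\mathbf 1_{Q_e^{x'}\cap N_i^{x'}}\big).$$
The function $\mathbf 1_{Q_e^c}D$ does not depend on $\omega_e$, and $\mathbb P(Q_e\mid\omega_e)\le q_e$. By Lemma 6,
$$\|D_{\{e\}}\|_2^2\le\big\|\mathbb E[\mathbf 1_{Q_e}D\mid\omega_e]\big\|_2^2\lesssim\delta^2q_e^2+q_e\mathbb P(E)+\delta^sq_e.$$
By (9), these terms contribute $\lesssim\delta^s/n+n^{-2}$ to (10).

*Larger sets.* Group the sets by their first two elements $e<e'$. Let $\mathsf E_e$ integrate out $\omega_e$, and let $\mathsf A$ integrate out all coordinates before $e'$ other than $e$. The squared norms in this group sum to
$$\|\mathsf A(I-\mathsf E_e)(I-\mathsf E_{e'})D\|_2^2.$$
We bound the two terms of $D$ separately. Put $\Gamma=(I-\mathsf E_{e'})\Phi_x^\circ$. Then $|\Gamma|\lesssim\mathbf 1_{Q_{e'}^x}$, and $\Gamma$ does not depend on $\omega_e$ outside $Q_e^x$. Since $I-\mathsf E_e$ is a contraction that commutes with $\mathsf A$,
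$$\|\mathsf A(I-\mathsf E_e)\Gamma\|_2^2\le\|\mathsf A(\mathbf 1_{Q_e^x}\Gamma)\|_2^2\lesssim\mathbb E\big[\mathbb P(Q_e^x\cap Q_{e'}^x\mid\omega_e)^2\big]\le q_eq_{e'}.$$
The same holds for $x'$. Each group therefore contributes $\lesssim q_eq_{e'}/(n_en_{e'})\lesssim n^{-2}$ to (10), and there are $\lesssim1$ groups. $\square$

### 7.9 Proof of Theorem 2

Condition on the history before stage $k$, and put $\rho_k=\|\bar x_k-x^*\|$. Let $G_k$ be the vector of exact difference quotients along the two segments. Its mean is the average of $\nabla f$ over the square. Assumption 3 gives
$$(\bar x_k-x^*)^\top\mathbb EG_k\ge\tfrac34K_0\rho_k^2-C\delta_k^2,\qquad\|G_k\|^2\le4K_1^2\rho_k^2+C\delta_k^2.$$
By Lemma 7 and $n_k\ge\delta_k^{-(4-s)}\ge\delta_k^{-2}$, the error $\xi_k=H_k-G_k$ satisfies $\mathbb E\|\xi_k\|^2\lesssim\delta_k^2$.

Projection does not increase the distance to $x^*$. Expand the square in the update, and use
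$$2\rho_k\|\xi_k\|\le\tfrac12K_0\rho_k^2+C\|\xi_k\|^2,\qquad\|H_k\|^2\le2\|G_k\|^2+2\|\xi_k\|^2.$$
This yields
$$\mathbb E\rho_{k+1}^2\le(1-\theta)\,\mathbb E\rho_k^2+C\delta_k^2(\log n_k)^C.$$
Since $\delta_k^2$ shrinks by the larger factor $1-\theta/2$, we obtain $\mathbb E\rho_k^2\le C\delta_k^2(\log n_k)^C$.

Every decision in stage $k$ is within $\sqrt2\,\delta_k$ of $\bar x_k$. By (3), the stage contributes at most
$$Cn_k\delta_k^2(\log n_k)^C\le Cn_k^{r(s)}(\log n_k)^C$$
to the regret. The $n_k$ grow geometrically, and stage $k$ lasts at least $n_k$ cycles. Hence only $O(\log T)$ stages begin by cycle $T$, and each has $n_k\le CT$. Summing over them proves the theorem. $\square$
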